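# Facility Location Games with Scaling Effects in the Plane: Dictatorships and Bipolar Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic facility location in a compact planar region, where an agent's cost is their distance to the facility multiplied by a scaling factor $q(y)$ that depends on the facility's position $y$. He, Lam and Li introduced these costs on an interval, and conjectured that strategyproofness and surjectivity force a dictatorship. We settle the planar version of this question for real-analytic scaling functions on a disc. A non-dictatorial, strategyproof and surjective mechanism exists if and only if $q=|P|^{-1/2}$ for a complex polynomial $P$ of degree at most two. Among $C^2$ scaling functions on a disc, the same condition characterizes the existence of an anonymous such mechanism. In the exceptional cases, a median taken in suitable curvilinear coordinates is strategyproof. On general regions, we prove dictatorship for piecewise linear scaling functions with no constant piece, and for generic continuous scaling functions. Whenever dictatorship is forced, the optimal total cost approximation ratio for $n$ agents is exactly $(n-1)\max q/\min q$. Mechanisms are not assumed to be continuous.

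## 1 Introduction

In the facility location problem, a planner chooses a site using locations reported by self-interested agents. The problem owes much of its appeal to the median. On a line, the median is anonymous, strategyproof and optimal for total cost. In the plane, the coordinate-wise median keeps the first two properties and loses a factor of at most $\sqrt2$.

He, Lam and Li [7] observed that some sites make a facility more effective than others, their main example being a cell-phone tower on hilly ground. In their model, an agent at $x$ pays $q(y)|x-y|$ for a facility at $y$, where $q$ is a publicly known *scaling function*. Working on an interval, they showed that median-type mechanisms remain strategyproof if $q$ varies slowly enough. They conjectured that for general scaling functions only dictatorships are strategyproof and surjective, and they proposed extending the model to more dimensions.

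As the planner knows $q$, the natural question is *which scaling functions allow anything better than a dictatorship*. On an interval, many do. For instance, choosing the rightmost agent is strategyproof whenever $q$ is increasing. We study the question in the plane, the natural setting for terrain, and find that the exceptions are very rare.

For example, let the domain be the unit disc in $\mathbb C$, and let $q(y)=|y-2|^{-\alpha}$. Our results show that a non-dictatorial, strategyproof and surjective mechanism exists exactly when
$$\alpha\in\{0,\tfrac12,1\}.$$
For $\alpha=0$ we can use the usual median. For $\alpha=\frac12$ we can take the median radius and median angle around the point $2$. For $\alpha=1$ we can take the median after an inversion about that point. As a second example, the gentle slope $q(y)=1+\varepsilon\operatorname{Re}y$ forces a dictatorship for every $0<\varepsilon<1$.

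We call $q$ *bipolar* if $q=|P|^{-1/2}$ for a complex polynomial $P$ of degree at most two.

**Contributions**

- For every bipolar scaling function on a disc, we construct an anonymous, strategyproof and surjective mechanism (Theorem 1).
- We prove that on any connected open set where $q$ is nowhere bipolar and meets mild regularity conditions, every strategyproof and surjective mechanism has a dictator (Theorem 3). We call such a function *rugged*.
- On a disc, we deduce that the bipolar functions are the only $C^2$ functions admitting an anonymous, strategyproof and surjective mechanism. They are also the only real-analytic functions admitting a non-dictatorial one (Theorem 4).
- We show that a generic continuous scaling function, in the sense of Baire category, forces a dictatorship (Theorem 5).
- We derive total cost lower bounds that apply to all deterministic strategyproof mechanisms (Theorem 6). Table 1 gives a summary.

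| Scaling function | Strategyproof, surjective mechanisms | Best total cost ratio |
|---|---|---|
| Bipolar, on a disc | An anonymous one exists | At most $\sqrt2\,r_q^3$ |
| $C^2$ or piecewise linear, not bipolar | Each has a dictator on an open set | At least $n-1$ |
| Rugged, or generic continuous | Dictatorships only | Exactly $(n-1)r_q$ |

*Table 1: Results for $n\ge2$ agents in the plane, where $r_q=\max q/\min q$.*

## 2 Related Work

The Gibbard–Satterthwaite theorem [5, 14] has analogues for continuous preferences [1] and for rich classes of quadratic preferences [2, 17]. In those domains, many preferences share the same ideal point. In ours, the ideal point determines the whole preference, so there are far fewer misreports to rule out.

On a line, Moulin [11] characterized the anonymous and strategyproof rules for single-peaked preferences as phantom mechanisms. For Euclidean preferences in the plane, Kim and Roush [9] showed that continuous, anonymous and strategyproof rules are coordinate-wise phantom mechanisms. Peters, van der Stel and Storcken [12] showed that continuity follows from a convex range. Jia [8] recently extended the latter result to all dimensions, along with the optimality of the median proved by Goel and Hann-Caruthers [6]. Gershkov, Moldovanu and Shi [4] determine the norms under which coordinate-wise medians are strategyproof. All of these multi-dimensional results concern translation-invariant costs.

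Dictatorship results with one preference per ideal point are known for cycles [15]. Chen and Wang [3] recently obtained one for closed strictly convex frontiers, including spheres. Under stereographic projection, the two-dimensional sphere corresponds to the single scaling function $(1+|y|^2)^{-1/2}$ on the extended plane. Our argument is local and treats general scaling functions. In particular, it applies to arbitrarily small spherical caps.

The closest work is that of He, Lam and Li [7], which follows the approximate mechanism design agenda of [13] and the additive entrance fee model of [10]. Their characterization assumes single-peaked preferences, anonymity and continuity. For general $q$, their lower bounds cover phantom mechanisms and dictatorships.

We use two standard techniques: option sets, as in [1], and induction by merging two agents, as in [16]. Lemmas 5 and 6 below are local, scaled counterparts of the uncompromisingness and continuity properties in [2, 9, 12].

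## 3 Model

We identify the plane with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and let $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. The domain $X$ is the closure of a nonempty, bounded, connected open set. Its interior $X^\circ$ is therefore connected and dense in $X$.

There are $n\ge2$ agents with location profile $\mathbf x=(x_1,\dots,x_n)\in X^n$. A *scaling function* is a continuous map $q:X\to\mathbb R_{>0}$, and we let $r_q=\max q/\min q$. An agent at $x$ incurs cost
$$c(x,y)=q(y)|x-y|$$
from a facility at $y$. The total cost is $TC(y,\mathbf x)=\sum_i c(x_i,y)$.

A *mechanism* is any map $f:X^n\to X$, and it may be tailored to $q$. It is *strategyproof* if $c(x_i,f(\mathbf x))\le c(x_i,f(x_i',\mathbf x_{-i}))$ for all $i$, $\mathbf x$ and $x_i'$. It is *anonymous* if it is invariant under permutations of the reports.

For $V\subseteq X$, we say that $f$ is *unanimous on $V$* if $f(x,\dots,x)=x$ for all $x\in V$. Agent $i$ *dictates on $V$* if $f(\mathbf x)=x_i$ for all $\mathbf x\in V^n$. A *dictatorship* is a mechanism in which some agent dictates on $X$.

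**Definition 1 (Bipolar).** The function $q$ is *bipolar on* $S\subseteq X$ if $q=|P|^{-1/2}$ on $S$, for a complex polynomial $P$ of degree at most two with no zero in $S$. We omit $S$ when $S=X$.

**Definition 2 (Rugged).** The function $q$ is *rugged on* an open set $V\subseteq X^\circ$ if it is locally Lipschitz on $V$, is $C^2$ on a dense open subset of $V$, and is not bipolar on any open disc in $V$.

If $q$ is bipolar on a disc, then $\log q$ is harmonic there. The last condition of Definition 2 therefore holds whenever $\Delta\log q\ne0$ on a dense set. We call $q$ *piecewise linear* if it is affine on each cell of a finite triangulation covering $X$. On a non-constant piece we have $\Delta\log q=-|\nabla q|^2/q^2\neq0$.

Given the other reports, an agent's *option set* is the set of outcomes they can obtain by varying their own report. A strategyproof mechanism selects a point of minimum cost for that agent from this set.

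**Lemma 1.** *Let $f$ be strategyproof.*

*(a) If $f(\mathbf x)=y$, then replacing any report by $y$ leaves the outcome unchanged. In particular, a surjective $f$ is unanimous on $X$.*

*(b) Option sets are closed.*

*(c) Merging several agents into one, who submits a common report for them, gives a strategyproof mechanism.*

*Proof.* An agent located in the closure of their option set can obtain arbitrarily small cost, and so must receive cost zero. This proves (a) and (b). For (c), change the merged agents' reports one at a time. None of these changes lowers the cost measured from their common true location. ∎

## 4 Achieving Anonymity with Bipolar Scaling Functions

In this section, $X$ is a closed disc and $q=|P|^{-1/2}$ is bipolar. We introduce a coordinate map $\zeta:X\to\mathbb C$.

**Case 1** ($P$ is constant or has a double root $a$). Let $\zeta(y)=y$ or $\zeta(y)=1/(y-a)$, respectively.

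**Case 2** ($P$ is linear with root $a$, or has distinct roots $a,b$). Let $M(y)=y-a$ or $M(y)=(y-a)/(y-b)$, respectively. Then $M(X)$ is a closed disc avoiding $0$, and we let $\zeta$ be a branch of $\log M$. These are the classical log-polar and bipolar coordinates.

In both cases, $\zeta$ is injective and $\zeta'=k/P$ for a constant $k\ne0$.

**Definition 3 (Bipolar Median).** If $n$ is even, add one fixed phantom point of $X$ to the reports. Apply $\zeta$ to all the points, take their coordinate-wise median $m$, and place the facility at $\zeta^{-1}(m)$.

**Theorem 1.** *If $X$ is a disc and $q$ is bipolar, then the bipolar median is well-defined, anonymous, surjective and strategyproof.*

*Proof.* We first show that $\zeta(X)$ is convex. In Case 1 it is a disc. In Case 2, $M(X)$ is a complex multiple of $\{w:|w-1|\le\rho\}$ for some $\rho<1$. Thus $\zeta(X)$ is a translate of the convex set
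$$\{s+\mathrm it:\ |t|<\pi/2,\ \ \exp(s)+(1-\rho^2)\exp(-s)\le2\cos t\}.$$
Any two strict majorities intersect, so each of the four closed quadrants at $m$ contains one of the transformed points. Hence no line strictly separates $m$ from these points, and $m\in\zeta(X)$. Anonymity and unanimity are immediate.

Every Möbius map $T$ satisfies $|T(x)-T(y)|^2=|T'(x)||T'(y)||x-y|^2$. Write $\zeta(x)-\zeta(y)=s+\mathrm it$. Applying the identity to $\zeta$ in Case 1 and to $M$ in Case 2 gives
$$|k|^2q(x)^2c(x,y)^2=\begin{cases}s^2+t^2&\text{in Case 1},\\[2pt] \dfrac{|M(x)-M(y)|^2}{|M(x)||M(y)|}=2\cosh s-2\cos t&\text{in Case 2}.\end{cases}$$
In Case 2 we have $|t|<\pi$. So in both cases, the cost of an agent at $x$ is increasing in $|s|$ and in $|t|$. A misreport cannot move either median closer to the agent's own coordinate, so it cannot lower their cost. ∎

## 5 Local Structure of Two-Agent Mechanisms

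We now prove a local converse to Theorem 1, which is our main technical result.

**Theorem 2.** *Let $n=2$, and let $q$ be $C^2$ on an open disc $V\subseteq X^\circ$. If $f$ is strategyproof and unanimous on $V$, then $V$ contains an open disc on which either one agent dictates or $q$ is bipolar.*

The proof has three stages. We show that agents can slide along certain circular arcs without changing the outcome. We then find an open set of profiles at which the two agents' arcs meet at right angles. Finally, we show that these arcs form an orthogonal net of circles, and that this net determines $q$.

Throughout the section, agent 1 reports $x$ and agent 2 reports $z$. Their option sets are $O_1(z)=f(X,z)$ and $O_2(x)=f(x,X)$. Every lemma also holds with the agents exchanged. Either agent can copy the other's report, so unanimity gives
$$c(x,f(x,z))\le c(x,z),\qquad c(z,f(x,z))\le c(z,x)\qquad(x,z\in V).\tag{1}$$

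Let $g=\nabla\log q$, viewed as a complex number. Let $B_\rho$ be the closed disc of radius $\rho$ about $0$, and fix $K=10^4r_q$. Dilating the plane by a factor $\lambda$ preserves preferences, $r_q$ and bipolarity, while dividing $g$ by $\lambda$ and $Dg$ by $\lambda^2$. After translating and dilating, we may therefore assume that
$$B_K\subseteq V,\qquad |g|\le\eta\ \text{ and }\ \|Dg\|\le\eta\ \text{ on }B_K,$$
where $\eta>0$ is as small as we wish. Constants in $O(\cdot)$ depend only on $K$, and we take $\eta$ sufficiently small in terms of $K$.

### 5.1 Rays and Continuity

For $x\ne y$, a unit vector $e$ and $0\le s\le10$, define
$$v(x,y)=-\nabla_y\log c(x,y)=\frac{x-y}{|x-y|^2}-g(y),\qquad R(y,e,s)=y+\frac{se}{1+\overline{g(y)}\,se}.$$
We call $s\mapsto R(y,e,s)=y+se+O(\eta s^2)$ the *ray* from $y$ in direction $e$. It is an arc of a circle or a line. For $s>0$, we have $x=R(y,e,s)$ exactly when $v(x,y)=e/s$, or equivalently when
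$$se=\frac{x-y}{1-\overline{g(y)}(x-y)}.\tag{2}$$
In particular, every $x$ with $0<|x-y|\le9$ lies on a unique ray from $y$.

**Lemma 2.** *Let $|y|\le2000$, $0<s\le10$, $x=R(y,e,s)$ and $u\in X\setminus\{y\}$.*

*(a) If $c(x,u)\le c(x,y)$, then $\langle e,u-y\rangle\ge0.49|u-y|^2/s$.*

*(b) If $c(x,u)\ge c(x,y)$, then $\langle e,u-y\rangle\le0.51|u-y|^2/s$. Moreover, for $0\le s'<s$, an agent at $R(y,e,s')$ strictly prefers $y$ to $u$.*

*Proof.* If $u\notin B_K$, then by the choice of $K$, every point of the ray strictly prefers $y$ to $u$. The inequality in (b) then holds because $|u-y|\ge2s$.

Now let $u\in B_K$, and put
$$\gamma=\overline{g(y)},\qquad U=\frac{u-y}{1-\gamma(u-y)},\qquad \mu=\frac{q(u)}{q(y)}\,|1-\gamma(u-y)|.$$
Since $x-u=(se-U)/\big((1+\gamma se)(1+\gamma U)\big)$, we have
$$\frac{c(x,u)}{c(x,y)}=\mu\,\frac{|se-U|}{s}.$$
The terms of $\log\mu$ that are linear in $u-y$ cancel. Hence $\mu^{-2}=1+h|U|^2$, where $h=O(\eta)$ does not depend on $e$ or $s$. Also, $U/|U|^2=v(u,y)$. Squaring the ratio shows that $c(x,y)-c(x,u)$ has the same sign as
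$$\frac{2\langle e,u-y\rangle}{|u-y|^2}-\frac1s-2\langle e,g(y)\rangle+hs.$$
The last two terms are $O(\eta)$, and the whole expression is strictly increasing in $s\in(0,10]$. Both claims follow. ∎

**Lemma 3.** *Let $|y|\le2000$, $x\in V$ and $0<s\le10$, and suppose that $f(x,R(y,e,s))=y$. Then $f(x,R(y,e,s'))=y$ for all $s'\in[0,s]$. If $x\ne y$, then $\langle v(x,y),e\rangle\le0$.*

*Proof.* The first claim follows by applying Lemma 2(b) to each $u\in O_2(x)\setminus\{y\}$. By (1), we then have $c(x,y)\le c(x,R(y,e,s'))$ for $s'\in[0,s]$. Differentiating at $s'=0$ gives the second claim. ∎

The next lemma confines an option set to an approximate half-plane. Its error term does not depend on how small $s$ is. Let $\kappa=10^{-3}$.

**Lemma 4.** *Let $|y|\le100$, and suppose that $f(y,R(y,e,s))=y$ for some $s\in(0,10]$. Then $\langle e,u-y\rangle\le\kappa|u-y|^2$ for all $u\in O_2(y)$.*

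*Proof.* Suppose not. Then
$$F(u)=\frac{\langle e,u-y\rangle}{|u-y|}-\kappa|u-y|$$
is positive somewhere on $O_2(y)\setminus\{y\}$. On this set, Lemma 2(b) gives $F(u)\le0.51|u-y|/s$. Also, $F(u)\le0$ when $|u-y|\ge1/\kappa$. As $O_2(y)$ is compact, $F$ attains its maximum over $O_2(y)\setminus\{y\}$ at a point $u_0$ with $\rho:=|u_0-y|\in(0,1/\kappa)$.

Let $\nu=\nabla F(u_0)$. Then $\langle\nu,u_0-y\rangle=-\kappa\rho$ and $0<|\nu|\le2/\rho$. By maximality, there is a constant $C$ such that $\langle\nu,u-u_0\rangle\le C|u-u_0|^2$ for all $u\in O_2(y)$. This follows from Taylor's theorem near $u_0$, and from the Cauchy–Schwarz inequality elsewhere.

By Lemma 2(a), for small $t>0$, an agent at $R(u_0,\nu/|\nu|,t)$ strictly prefers $u_0$ to every other point of $O_2(y)$. Thus $f(y,R(u_0,\nu/|\nu|,t))=u_0$, and Lemma 3 gives $\langle v(y,u_0),\nu\rangle\le0$. However,
$$\langle v(y,u_0),\nu\rangle=\kappa/\rho-\langle g(u_0),\nu\rangle\ge(\kappa-2\eta)/\rho>0,$$
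a contradiction. ∎

Lemma 3 lets an agent move towards the facility without changing the outcome. We now show that they can also move away from it.

**Lemma 5.** *Let $|y|\le10$ and $x=R(y,e_1,\sigma)$ with $0\le\sigma\le5$. If $f(x,R(y,e,s))=y$ for some $s\in(0,5]$, then this holds for all $s\in[0,5)$.*

*Proof.* If $\sigma=0$, the claim follows from Lemmas 4 and 2(a). So let $\sigma>0$, and suppose that the claim fails. By Lemma 3, there are $0<s'<s<5$ with $s\le1.01s'$ such that
$$f(x,R(y,e,s'))=y,\qquad p:=f(x,z)\ne y,\quad\text{where }z=R(y,e,s).$$
We will show that no outcome is possible at the profile $(p,y)$.

*Step 1: the directions at $y$.* By Lemma 1(a) and the case $\sigma=0$, we have $f(y,z)=y$. Thus $y\in O_1(z)$, and $x$ weakly prefers $p$ to $y$. Both $y$ and $p$ lie in $O_2(x)$, so $z$ weakly prefers $p$, while $R(y,e,s')$ weakly prefers $y$.

Choose Euclidean coordinates in which $y=0$ and $p=\varepsilon>0$. Lemma 2 gives
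$$\operatorname{Re}e_1\ge0.098\,\varepsilon,\qquad0.49\,\varepsilon/s\le\operatorname{Re}e\le0.52\,\varepsilon/s.\tag{3}$$
In particular, $\varepsilon\le2.05s$. By Lemma 3, $\langle e_1,e\rangle\le0$. After a reflection, we may therefore assume that $\operatorname{Im}e>0>\operatorname{Im}e_1$.

*Step 2: the direction at $p$.* Put $S=se$ and $\gamma=\overline{g(y)}$. Expanding $|S-p|^2$ and using (3) gives $0.9s\le|S-p|\le1.05s$. Hence $0<|z-p|\le6$, and
$$\overline{v(z,p)}=\frac{1+\gamma p+\gamma^2pS}{S-p-\gamma pS}+\gamma-\overline{g(p)}=\frac{1+O(\eta\varepsilon)}{S-p}.$$
So $\nu:=|S-p|^2v(z,p)$ equals $S-p+O(\eta\varepsilon s)$, and
$$|\nu|\le6,\qquad\operatorname{Re}\nu\le-0.4\,\varepsilon,\qquad\operatorname{Im}\nu\ge-O(\eta\varepsilon^2).\tag{4}$$
The last inequality is immediate if $s\le\varepsilon$. If $s>\varepsilon$, then (3) gives $\operatorname{Im}e\ge0.85$, so $\operatorname{Im}\nu>0$.

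*Step 3: the profile $(p,y)$.* Let $u=f(p,y)=a+\mathrm ib$, so that $u\in O_1(y)\cap O_2(p)$. By Lemma 1(a), $f(x,y)=y$ and $f(p,z)=p$. Applying Lemma 4 at $y$ and at $p$ gives
$$\langle e_1,u\rangle\le\kappa|u|^2,\qquad\langle\nu,u-p\rangle\le6\kappa|u-p|^2.\tag{5}$$
By (1), we have $|u-p|\le r_q\varepsilon$, so $u$ lies in the region where $|g|\le\eta$. Using (1) again,
$$|u-p|^2\le\varepsilon^2\big(1+O(\eta|u|)\big),\qquad|u|^2\le\varepsilon^2\big(1+O(\eta|u-p|)\big).\tag{6}$$
In particular, $|u|$ and $|u-p|$ are at most $1.01\varepsilon$.

By (3) and (4), the left-hand sides in (5) are at least $0.098\varepsilon^2-|u-p|$ and $0.4\varepsilon^2-6|u|$, respectively. It follows that $|u|$ and $|u-p|$ are both at least $\varepsilon^2/20$. Expanding the squares in (6) and using these lower bounds to absorb the error terms, we obtain
$$a\varepsilon\ge0.4|u|^2,\qquad(\varepsilon-a)\varepsilon\ge0.4|u-p|^2.$$
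Now $a\operatorname{Re}e_1\ge0.039|u|^2$, so the first inequality of (5) forces $b\operatorname{Im}e_1<0$. Thus $0<b\le|u-p|$, and
$$\langle\nu,u-p\rangle=(\varepsilon-a)(-\operatorname{Re}\nu)+b\operatorname{Im}\nu\ge0.16|u-p|^2-O(\eta\varepsilon^2)|u-p|\ge0.15|u-p|^2.$$
This contradicts the second inequality of (5). ∎

**Lemma 6.** *The mechanism $f$ is Lipschitz on $B_1\times B_1$.*

*Proof.* Let $x,z,z'\in B_1$, and write $y=f(x,z)$ and $y'=f(x,z')$. By (1), $y\in B_K$, and hence
$$|y-x|\le1.01|x-z|,\qquad|y-z|\le1.01|x-z|.\tag{7}$$
So $x$ and $z$ lie on rays from $y$, at parameters at most $2.1$. Write $z=R(y,e,s)$, and similarly $z'=R(y',e',s')$.

If $s>0$, Lemma 5 gives $f(x,R(y,e,2s))=y$. Since $y'\in O_2(x)$, Lemma 2(b) gives $\langle se,y'-y\rangle\le0.255|y'-y|^2$. This also holds if $s=0$. Adding the corresponding inequality for $z'$, we get
$$\langle se-s'e',y'-y\rangle\le0.51|y'-y|^2.$$
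By (2), $se-s'e'=(z-z')+(y'-y)+O(\eta)\big(|z-z'|+|y-y'|\big)$. Therefore $|y-y'|\le3|z-z'|$. The argument for agent 1 is symmetric. ∎

### 5.2 Orthogonality

For the rest of the section, **we assume that neither agent dictates on any open disc in $V$.**

We call a pair of unit vectors $(e_1,e_2)$ *active* at $y\in B_{1/2}$ if
$$f(R(y,e_1,s),R(y,e_2,t))=y$$
for some $s,t\in(0,4]$. By Lemma 5, the equation then holds for all $s,t\in[0,4]$. Taking $s=t=\frac14$ and using Lemma 6, we see that the set of active triples $(y,e_1,e_2)$ is compact.

By Lemma 3, every active pair satisfies $\langle e_1,e_2\rangle\le0$. We call it *orthogonal* if equality holds. The distance between two pairs means $\max_j|e_j-e_j'|$.

We record one further inequality. Let $(e_1,e_2)$ be active at $y$, and let $(e_1',e_2')$ be active at $y'=R(y,e_2,t)$, where $0<t\le1$. Then $f(y,y')=y$, so $y\in O_1(y')$. Lemma 4 gives $\langle e_1',y-y'\rangle\le\kappa|y-y'|^2$, and hence
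$$\langle e_1',e_2\rangle\ge-t.\tag{8}$$

**Lemma 7.** *Every point of $B_{1/2}$ has an orthogonal active pair.*

*Proof.* We first show that every point has an active pair. Otherwise, by compactness, some open disc in $B_{1/2}$ contains no point with an active pair. Let $D$ be the concentric disc with a quarter of its radius. By (7), $f(x,z)$ lies in the larger disc for all $x,z\in D$, so $f(x,z)\in\{x,z\}$. The set $\{(x,z)\in D^2:x\ne z\}$ is connected and $f$ is continuous. Hence one agent dictates on $D$, contrary to our assumption.

Now fix any open disc in $B_{1/2}$ and any $\delta>0$. Cover the pairs of unit vectors by finitely many closed cells of diameter at most $\delta$. For each cell, the points having an active pair in that cell form a closed set. These finitely many sets cover the disc, so one of them has an interior point $y$ in the disc.

Applying (8) to pairs from this cell and letting $t\to0$, we find an active pair at $y$ with $\langle e_1,e_2\rangle\ge-\delta$. The disc and $\delta$ were arbitrary, so compactness completes the proof. ∎

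**Lemma 8.** *Two orthogonal active pairs at the same point coincide if their distance is at most $0.1$.*

*Proof.* Suppose that $(e_1,e_2)$ and $(e_1',e_2')$ are distinct such pairs at $y$. They differ by a small nonzero rotation. Exchanging the pairs if necessary, we may assume that $\langle e_1',e_2\rangle>0$.

Let $x=R(y,e_1',0.1)$, $z=R(y,e_2,0.1)$ and $u=f(x,z)$. Lemma 3 gives $u\ne y$. Put $d=(u-y)/|u-y|$. Since $y\in O_1(z)\cap O_2(x)$, both agents weakly prefer $u$ to $y$. By Lemma 2(a),
$$\langle e_1',d\rangle>0,\qquad\langle e_2,d\rangle>0,\qquad|u-y|\le0.21.$$
On the other hand, $u\in O_1(z)\cap O_2(x)$ and $f(R(y,e_1,4),z)=f(x,R(y,e_2',4))=y$. By Lemma 2(b),
$$\langle e_1,d\rangle\le0.03,\qquad\langle e_2',d\rangle\le0.03.$$
Together, these give $|\langle e_1,d\rangle|\le0.13$ and $|\langle e_2,d\rangle|\le0.13$. This is impossible for a unit vector $d$ and an orthonormal basis $(e_1,e_2)$. ∎

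**Lemma 9.** *There is an open disc $D\subseteq B_{1/2}$ carrying a continuous field $(E_1(y),E_2(y))$ of orthogonal active pairs. At each $y\in D$, no other active pair lies within distance $0.1$ of $(E_1(y),E_2(y))$.*

*Proof.* Cover the pairs of unit vectors by finitely many closed cells of diameter at most $0.1$. By Lemma 7 and the covering argument in its proof, one cell contains an orthogonal active pair at every point of some open disc $D$. By Lemma 8, this pair is unique. The resulting field has a closed graph and takes values in a compact set, so it is continuous.

Let $(e_1,e_2)$ be any active pair at $y\in D$ within distance $0.1$ of $(E_1,E_2)=(E_1(y),E_2(y))$. Apply (8) with the field's pair at $R(y,e_2,t)$, and let $t\to0$. This gives $\langle e_2,E_1\rangle\ge0$, and symmetrically $\langle e_1,E_2\rangle\ge0$. We also have
$$0\ge\langle e_1,e_2\rangle=\langle e_1,E_1\rangle\langle e_2,E_1\rangle+\langle e_1,E_2\rangle\langle e_2,E_2\rangle,$$
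where $\langle e_1,E_1\rangle$ and $\langle e_2,E_2\rangle$ are positive. Hence $\langle e_2,E_1\rangle=\langle e_1,E_2\rangle=0$, and the two pairs are equal. ∎

### 5.3 Recovering the Scaling Function

**Lemma 10.** *On some open disc in $D$, the fields $E_1$ and $E_2$ are $C^1$, and their integral curves are arcs of circles or lines. The integral curve of $E_j$ through $y$ has signed curvature $2\langle g(y),\mathrm iE_j(y)\rangle$.*

*Proof.* Fix $y_0\in D$, and let $x_0=R(y_0,E_1(y_0),\frac14)$ and $z_0=R(y_0,E_2(y_0),\frac14)$. Let $W$ be a small open neighbourhood of $(x_0,z_0)$. For $(x,z)\in W$ and $y=f(x,z)$, the directions of $v(x,y)$ and $v(z,y)$ form an active pair at $y$. By continuity and Lemma 9, this pair is $(E_1(y),E_2(y))$. In particular, the $C^1$ function $G(x,z,y)=\langle v(x,y),v(z,y)\rangle$ satisfies
$$G(x,z,f(x,z))=0\quad\text{on }W.\tag{9}$$

By Lemma 6 and Rademacher's theorem, $f$ is differentiable almost everywhere in $W$. Consider a point of differentiability. The function $x'\mapsto c(x,f(x',z))$ is minimized at $x'=x$, so the image of $D_xf$ is orthogonal to $v(x,y)$. It is therefore contained in $\mathbb RE_2(y)$. Differentiating (9) gives, for every vector $w$,
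$$D_xf\,(w)=-\frac{\langle\nabla_xG,w\rangle}{\langle\nabla_yG,E_2(y)\rangle}\,E_2(y),\tag{10}$$
provided that the denominator is nonzero.

To check this, note that at $(x_0,z_0,y_0)$ we have, up to errors of $O(\eta)$,
$$v(x,y)=4E_1,\quad v(z,y)=4E_2,\quad D_yv(x,y)E_2=-16E_2,\quad D_yv(z,y)E_2=16E_2.$$
The denominator is thus $-64+O(\eta)$ at this point, and it is nonzero on $W$ after shrinking $W$. Also, $\nabla_xG\ne0$, since $D_xv(x,y)$ is invertible and $v(z,y)\neq0$.

The right-hand side of (10) is continuous in $(x,z)$, and a symmetric formula holds for $D_zf$. A Lipschitz function whose derivative agrees almost everywhere with a continuous function is $C^1$. So $f$ is $C^1$ on $W$, with
$$\operatorname{im}D_xf=\mathbb RE_2(y),\qquad\operatorname{im}D_zf=\mathbb RE_1(y).$$
Thus $f$ is a submersion on $W$. Its image $f(W)$ is open, and it has local $C^1$ right inverses $y\mapsto(x(y),z(y))$. Since $E_1(y)$ and $E_2(y)$ are the directions of $v(x(y),y)$ and $v(z(y),y)$, both fields are $C^1$ on $f(W)$.

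For $y\in f(W)$, let $C(y)$ be the circle or line containing the ray from $y$ in direction $E_1(y)$. Fix $(x,z)\in W$ with outcome $y$, and let $\Gamma$ be the integral curve of $E_1$ through $y$. Choose three distinct points $x^1,x^2,x^3$ close to $x$ on this ray, so that $(x^j,z)\in W$ and $f(x^j,z)=y$.

For each $j$, vary $z$ along a short segment whose direction is not in the kernel of $D_zf(x^j,z)$. The outcome traces a regular curve tangent to $E_1$. By uniqueness of integral curves, it covers a neighbourhood of $y$ in $\Gamma$. So each $y'\in\Gamma$ near $y$ is the outcome of a profile in $W$ where agent 1 reports $x^j$, and hence $x^j\in C(y')$.

Three points determine a circle or line, so $C(y')=C(y)$. In particular, $y'\in C(y)$. Thus $\Gamma$ coincides with $C(y)$ near each of its points $y$. The same argument applies to $E_2$.

Finally, $R(y,e,s)=y+se-s^2\overline{g(y)}e^2+O(s^3)$. The signed curvature of the ray is therefore $-2\operatorname{Im}(\overline{g(y)}e)=2\langle g(y),\mathrm ie\rangle$. ∎

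*Proof of Theorem 2.* Suppose that neither agent dictates on any open disc in $V$. On the disc given by Lemma 10, write $E_1=\exp(\mathrm i\theta)$, so that $E_2=\pm\mathrm iE_1$. The curvature of an integral curve of $E_j$ is the derivative of $\theta$ in direction $E_j$. Hence
$$\partial_e\theta=2\langle\nabla\log q,\mathrm ie\rangle$$
for $e=E_1$ and $e=E_2$, and by linearity for all $e$. These are the Cauchy–Riemann equations for $-2\log q+\mathrm i\theta$. Therefore $P:=q^{-2}E_1$ is holomorphic and nonzero, and $q=|P|^{-1/2}$.

The solutions of $\dot y=P(y)$ trace the integral curves of $E_1$, and their curvature is $\operatorname{Im}P'/|P|$. By Lemma 10, this is constant along each solution, so
$$0=\frac{d}{dt}\,\frac{\operatorname{Im}P'}{|P|}=\frac{\operatorname{Im}\big(PP''-\frac12(P')^2\big)}{|P|}.$$
The holomorphic function $PP''-\frac12(P')^2$ is thus real-valued, and hence constant. Its derivative is $PP'''$, so $P'''=0$. Therefore $q$ is bipolar on this disc. ∎

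## 6 Characterization of Strategyproof and Surjective Mechanisms

We now pass from small discs to connected open sets, and from two agents to any number.

**Theorem 3.** *Let $q$ be rugged on a nonempty connected open set $V\subseteq X^\circ$. If $f:X^n\to X$ is strategyproof and unanimous on $V$, then some agent dictates on $V$.*

*Proof.* The first two steps treat $n=2$.

*Step 1: every point of $V$ has a neighbourhood with a dictator.* By Theorem 2, the open discs on which some agent dictates have a dense union in $V$. Around a given point of $V$, choose concentric open discs $D\subseteq D'\subseteq V$ such that:

- for distinct $x,y\in D'$, the cost $c(x,\cdot)$ strictly increases along the segment from $x$ to $y$;
- if $x,z\in D$ and $c(x,y)\le c(x,z)$, then $y\in D'$.

The first property holds for small $D'$ because $\log q$ is locally Lipschitz. The second holds for small $D$ because its hypothesis gives $|x-y|\le r_q|x-z|$.

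Define
$$A_1=\{x\in D:f(x,z)=x\text{ for all }z\in D\},\qquad A_2=\{z\in D:f(x,z)=z\text{ for all }x\in D\}.$$
By Lemma 1, $A_1=D\cap\bigcap_{z\in D}O_1(z)$ is closed in $D$, and the same holds for $A_2$.

We claim that if agent 1 dictates on a neighbourhood of $x\in D$, then $x\in A_1$. Suppose instead that $f(x,z)\ne x$ for some $z\in D$. The point $x$ is isolated in $O_2(x)$, so $c(x,\cdot)$ has a minimizer $y$ on the nonempty compact set $O_2(x)\setminus\{x\}$. By (1), $c(x,y)\le c(x,z)$, so $y\in D'$.

Take $z'$ strictly between $x$ and $y$ on the segment joining them. Then $c(x,f(x,z'))\le c(x,z')<c(x,y)$, which forces $f(x,z')=x$. But if $z'$ is close to $y$, agent 2 strictly prefers the option $y$ to $x$. This contradiction proves the claim.

By the claim and its symmetric version, $A_1\cup A_2$ is dense in $D$, and so equals $D$. If $x\in A_1$ and $z\in A_2$, then $x=f(x,z)=z$. As $D$ is not a single point, one of the two sets is empty. Hence one agent dictates on $D$.

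*Step 2: one agent dictates on $V$.* The identity of the local dictator is locally constant, and therefore constant on $V$. Suppose it is agent 1, and fix $z\in V$. The set $O_1(z)\cap V$ contains $z$ and is closed in $V$. We show that it is also open.

Let $y\in O_1(z)\cap V$, let $x$ be close to $y$, and put $p=f(x,z)$. Since $c(x,p)\le c(x,y)$, the point $p$ is also close to $y$. Local dictatorship gives $f(x,p)=x$, while Lemma 1(a) gives $f(x,p)=p$. Thus $x\in O_1(z)$. By connectedness, $V\subseteq O_1(z)$, so agent 1 dictates on $V$.

*Step 3: induction on $n$.* Let $n\ge3$, and merge agents 1 and 2. By Lemma 1(c) and induction, the merged mechanism has a dictator on $V$.

**Case 1** (the dictator is an agent $k\ge3$). Let $\mathbf x\in V^n$, and suppose that $y=f(\mathbf x)\ne x_k$. By Lemma 1(a), $y$ is an option of the merged agent, who nevertheless receives $x_k$ at every location in $V$. Hence
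$$\Phi(w)=q(y)^2|w-y|^2-q(x_k)^2|w-x_k|^2$$
is nonnegative on $V$. Agent 1 can obtain $x_k$ by copying agent 2, so $\Phi(x_1)\le0$. Thus $\Phi$ has a local minimum of value zero at $x_1$. Its Hessian is a constant multiple of the identity, so $\Phi(w)=A|w-x_1|^2$ with $A\ge0$. This contradicts $\Phi(y)<0$. So agent $k$ dictates on $V$.

**Case 2** (the dictator is the merged agent). Fixing any $x_3,\dots,x_n\in V$ leaves a two-agent mechanism that is unanimous on $V$. By Step 2, agent 1 or agent 2 dictates on $V$ in that mechanism.

Suppose that changing a single report $x_k$ within $V$, where $k\geq3$, switches this dictator, say from agent 1 to agent 2. Take $x_2=x_k$ and $x_1\in V\setminus\{x_k\}$. Agent $k$ then has positive cost when truthful and zero cost after the change, which is impossible. So the dictator does not depend on $x_3,\dots,x_n$. ∎

**Corollary 1.** *If $q$ is rugged on $X^\circ$, then a mechanism is strategyproof and surjective if and only if it is a dictatorship. This applies to every piecewise linear $q$ with no constant piece.*

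*Proof.* Dictatorships clearly have both properties. Conversely, Lemma 1(a) and Theorem 3 give an agent $i$ who dictates on $X^\circ$.

Fix $x_i\in X^\circ$, and allow the other agents, one at a time, to report any point of $X$. At each stage, the agent in question obtains $x_i$ from every report in $X^\circ$. They cannot have an option $u\ne x_i$, since they would strictly prefer it at interior locations close to $u$. So $f(\mathbf x)=x_i$ whenever $x_i\in X^\circ$. As agent $i$'s option sets are closed, the same holds for all $x_i\in X$. ∎

**Lemma 11.** *Suppose that $q$ is not bipolar. If $q$ is real-analytic on $X^\circ$, then it is rugged on $X^\circ$. If $q$ is $C^2$ on $X^\circ$ or piecewise linear, then it is rugged on some open disc.*

*Proof.* Suppose that $q$ is real-analytic, and bipolar on some open disc. The identity $q^4|P|^2=1$ extends to $X^\circ$ by analyticity, and to $X$ by continuity. Then $q$ is bipolar, a contradiction.

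If $q$ is $C^2$, then either $\Delta\log q\ne0$ on some open disc, or $\log q$ is harmonic on $X^\circ$. In the latter case $q$ is real-analytic, and the first claim applies. If $q$ is piecewise linear, it has a non-constant piece, because constant functions are bipolar. ∎

We can now state our characterization.

**Theorem 4.** *Let $X$ be a closed disc, and let $n\ge2$.*

*(a) If $q$ is $C^2$ on $X^\circ$ or piecewise linear, then an anonymous, strategyproof and surjective mechanism exists if and only if $q$ is bipolar.*

*(b) If $q$ is real-analytic on $X^\circ$, then a non-dictatorial, strategyproof and surjective mechanism exists if and only if $q$ is bipolar.*

*The "only if" directions hold on every domain $X$ allowed in Section 3.*

*Proof.* An anonymous mechanism cannot have a dictator on a nonempty open set.

$(\Longleftarrow)$ Both statements follow from Theorem 1.

$(\Longrightarrow)$ Suppose that $q$ is not bipolar. In (a), Lemma 11 and Theorem 3 show that every strategyproof and surjective mechanism has a dictator on an open disc. In (b), Lemma 11 and Corollary 1 show that it is a dictatorship. ∎

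Part (b) does not extend to all smooth functions. On the unit disc, let $q=1$ where $\operatorname{Re}y\ge0$, and let $q>1$ elsewhere. Place the facility at $x_1$ if $\operatorname{Re}x_1\le0$, and otherwise at
$$\operatorname{med}(0,\operatorname{Re}x_1,\operatorname{Re}x_2)+\mathrm i\operatorname{Im}x_1.$$
Each agent has only one option, or has cost zero, or receives their nearest option at a point where $q$ is minimal. The mechanism is therefore strategyproof and surjective, but not a dictatorship.

We next consider the full space $\mathcal Q$ of continuous scaling functions on $X$, with the uniform norm.

**Theorem 5.** *There is a dense $G_\delta$ set of functions $q\in\mathcal Q$ for which, for every $n\ge2$, every strategyproof and surjective mechanism is a dictatorship.*

*Proof.* Let $\mathcal F_{n,k}$ be the set of $q$ admitting a strategyproof and surjective $n$-agent mechanism $f$ such that, for each agent $i$, some profile has $|f(\mathbf x)-x_i|\ge1/k$. Since $\mathcal Q$ is a Baire space, it suffices to show that each $\mathcal F_{n,k}$ is nowhere dense.

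The functions $\exp(h)$, with $h$ a non-harmonic real polynomial, are rugged on $X^\circ$ and dense in $\mathcal Q$. It therefore suffices to show that no such $q$ is a limit of functions $q_m\in\mathcal F_{n,k}$. Suppose that one is, and let $f_m$ be the corresponding mechanisms. All limits below are taken along a fixed free ultrafilter on $\mathbb N$, and exist because $X$ is compact.

The mechanism $f(\mathbf x)=\lim f_m(\mathbf x)$ is unanimous and strategyproof for $q$. By Corollary 1, it has a dictator $i$. Choose profiles $\mathbf w^m$ with $|f_m(\mathbf w^m)-w_i^m|\ge1/k$, and let $\mathbf w=\lim\mathbf w^m$. Let $\phi_j^m:X\to X$ send $w_j$ to $w_j^m$ and fix every other point. Define
$$f'(\mathbf x)=\lim f_m\big(\phi_1^m(x_1),\dots,\phi_n^m(x_n)\big).$$
Since $\lim\phi_j^m(x)=x$ for all $x$, this mechanism is also strategyproof for $q$. It agrees with $f$ whenever $x_j\ne w_j$ for all $j$. It is thus unanimous outside a finite set, and hence on all of $X$ by Lemma 1(b) and (c).

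By Corollary 1, $f'$ is a dictatorship, and its agreement with $f$ shows that the dictator is $i$. This contradicts $|f'(\mathbf w)-w_i|\ge1/k$. ∎

## 7 Approximation Ratio Results

For a fixed $q$, the *total cost approximation ratio* of $f$ is the least $\rho\in[1,\infty)$ such that $TC(f(\mathbf x),\mathbf x)\le\rho\min_yTC(y,\mathbf x)$ for all profiles. It is infinite if no such $\rho$ exists. Let $\rho_n(q)$ be the infimum of this ratio over all deterministic strategyproof mechanisms for $n$ agents.

He, Lam and Li [7] showed that a dictatorship on the interval has ratio $(n-1)r_q$. In the plane, this guarantee typically cannot be improved.

**Theorem 6.** *Let $n\ge2$.*

*(a) If $q$ is rugged on $X^\circ$, or more generally if every strategyproof and surjective mechanism for $q$ is a dictatorship, then $\rho_n(q)=(n-1)r_q$.*

*(b) If $q$ is $C^2$ on $X^\circ$ or piecewise linear, and is not bipolar, then $\rho_n(q)\ge n-1$.*

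*(c) If $X$ is a disc and $q$ is bipolar, then $\rho_n(q)\le\sqrt2\,r_q^3$.*

*Proof.* A mechanism with a finite ratio is unanimous on $X$, since the optimal cost is zero when all agents coincide.

(a) It suffices to consider a dictatorship of agent 1. For every $y\in X$, the triangle inequality gives
$$\sum_j|x_j-x_1|\le(n-1)\sum_j|x_j-y|,$$
so the ratio is at most $(n-1)r_q$. For the lower bound, place agent 1 at a maximizer of $q$ and everyone else at a minimizer, at distance $d>0$. The mechanism's total cost is $(n-1)d\max q$, while the optimum is at most $d\min q$.

(b) By Lemma 11 and Theorem 3, some agent dictates on an open disc. Choose distinct points $x,z$ in this disc with $q(x)\ge q(z)$. Placing the dictator at $x$ and everyone else at $z$ gives a ratio of at least $(n-1)q(x)/q(z)\ge n-1$.

(c) We use the bipolar median. Both $X$ and $\zeta(X)$ are convex, and $|\zeta'|=|k|q^2$. Hence
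$$|k|(\min q)^2|x-y|\le|\zeta(x)-\zeta(y)|\le|k|(\max q)^2|x-y|.$$
The median $m$ minimizes the sum of $\ell_1$ distances to the points $\zeta(x_i)$. This remains true for even $n$, since each coordinate of $m$ lies between the two middle reported values. We lose a factor of $\sqrt2$ in passing to Euclidean distances, $r_q^2$ in returning to $X$, and $r_q$ from the scaling factor. ∎

**Corollary 2.** *For a $C^2$ or piecewise linear scaling function on a disc, $\rho_n(q)$ is bounded in $n$ if $q$ is bipolar. Otherwise it grows linearly in $n$.*

## 8 Discussion

Scaling has a much stronger effect on incentives in the plane than on a line. On a line, the median tolerates every sufficiently gentle scaling function [7]. In the plane, an arbitrarily small smooth bump on flat ground rules out every anonymous, strategyproof and surjective mechanism. It also raises the best total cost ratio from at most $\sqrt2$ on a disc to at least $n-1$. Among $C^2$ functions on a disc, only the bipolar family escapes this.

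Several questions remain. We have not characterized the mechanisms on an interval, where the conjecture of [7] was posed, nor listed all mechanisms for a bipolar function. We do not know whether Theorem 4(a) holds for every continuous $q$. Our proof uses planarity from Lemma 5 onwards, so three or more dimensions will need further ideas. Finally, our results concern deterministic mechanisms, and we leave open how much randomization can recover.
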